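# Serial Memory and the Panel Length Needed for Mixed Membership Estimation in Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Summary

How long must a panel be before mixed memberships can be recovered from its partial-correlation network? We study the two-path model of Wang & Xu (2026) with $N$ Gaussian series, $K$ balanced and well-conditioned groups, and weighted degrees of order $d$. Autocovariances vanish from lag $\tau$ on, and the sample covariance concentrates at the i.i.d. rate. For fixed $K$ and $N^{1/3}\le d\le N^{1/2}$, the panel length needed for uniformly consistent estimation is $\min\{N,d(d+\tau)\}$, up to logarithmic factors. Thus memory up to $d$ is free, and memory $N/d$ removes the benefit of sparsity. When memory $N$ is allowed, $\log^2N\le d\le N/(4K)$, and the panel length satisfies $T\ge N\log^6N$, the minimax risk is of order $1/d+N/T$, uniformly in $K$. The lower bounds use moving-average dynamics that depend on the network.

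**Keywords:** Minimax lower bound; concentration matrix; spectral density; weighted networks. *JEL Classification:* C32; C38; C55.

## 1 Introduction

Partial-correlation networks are used to recover latent groups from large panels of time series (Brownlees et al. 2022). Wang & Xu (2026) allow the groups to overlap and estimate the memberships with average squared error

$$O_p\Big[K\log^2N\Big(\frac{\log N}{d}+\frac NT\Big)\Big].\tag{1}$$

Their treatment of serial dependence is distinctive. They ask only that the sample covariance converge in operator norm at the rate $\sqrt{N/T}$, as it does under independence. They also suggest that a regularized precision-matrix estimator could remove their requirement $T>N$.

One might expect a panel with this concentration property to be as informative as an independent one. We show that this is false. Regularization exploits the fact that sampling noise is spread over all $N^2$ entries, while the signal occupies about $Nd$ of them. Serial dependence can move the noise onto the informative entries without changing the order of its operator norm.

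This article contains three results. First, for fixed $K$, we determine how much memory this takes. The critical panel length is $\min\{N,d(d+\tau)\}$, up to logarithms, when $N^{1/3}\le d\le N^{1/2}$. The same holds for $\log^4N\le d<N^{1/3}$ if $\tau\le d^2$. Second, we determine how far (1) can be improved when memory is unrestricted. For $\log^2N\le d\le N/(4K)$, the factor $K$ and all logarithms can be removed. Nothing more can be gained once $T\ge N\log^6N$, and at most one logarithm can be gained for shorter panels. Third, we give a general construction, spectral masking, that produces the processes behind both lower bounds.

The closest work falls into two strands. The first studies sparse covariance and precision matrices under temporal dependence (Chen et al. 2013, Basu & Michailidis 2015, Shu & Nan 2019). With $d$ links per node and memory $\tau$, the operator-norm bound of Shu & Nan requires $T\gg\tau d^2\log N$ in the worst case. Their minimax theorem concerns dependence weak enough to preserve the i.i.d. rate, and the graph-selection lower bound of Hannak et al. (2014) does not grow with memory. In our setting, $\tau d^2$ is replaced by $d^2+\tau d$, and the term $\tau d$ is shown to be necessary.

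The second strand studies memberships and communities. For an observed network, the lower bound $1/d$ is due to Jin & Ke (2017); see also Ke & Wang (2022). Schaub et al. (2020) give guarantees for recovering communities without observing edges. The elbow $\min\{N,d^2\}$ at $\tau=1$ parallels that for linear functionals of sparse vectors (Collier et al. 2017). We borrow Ingster's second-moment method in the covariance form used by Cai & Zhou (2012). Our stability lemma builds on separable factorization (Arora et al. 2012) and on averaging under operator-norm noise (Bhattacharyya & Kannan 2020).

Section 2 gives the model, the estimators and the results. Section 3 concludes, and Appendix A contains all proofs.

## 2 Methodology

We write $\|\cdot\|$ for the operator or Euclidean norm and $|Z|_1=\sum_{ij}|Z_{ij}|$. For matrices, $\le$ and $|\cdot|$ act entrywise, and $\preceq$ is the semidefinite order. Integrals over frequencies use the uniform probability measure on $[0,2\pi]$. Throughout, $N$ is sufficiently large, and $c,C$ are positive constants that may change from line to line.

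### 2.1 The Two-Path Network with Serial Memory

The rows $\pi_i$ of $\Pi\in\mathbb R^{N\times K}$ are probability vectors, and $B\in[0,1]^{K\times K}$ is symmetric with unit diagonal. Independently over pairs, nodes $i\ne j$ are linked with probability $\Theta_i\Theta_j\pi_iB\pi_j'$. A link has weight $W_{ij}\sim\mathrm{Beta}(u_iu_j\kappa_{ij},(1-u_iu_j)\kappa_{ij})$, and all other entries of $W$ are zero. With $D_W=\operatorname{diag}(W\mathbf 1)$, put

$$M=D_W^{-1/2}WD_W^{-1/2},\qquad \Sigma=\sigma^2\{(1+\phi)I-\phi M\}^{-1}.$$

Inverses of diagonal matrices are taken on their support. Define

$$\Omega_{ij}=u_iu_j\Theta_i\Theta_j\pi_iB\pi_j',\quad d_i=\sum_{j\ne i}\Omega_{ij},\quad s_i=\frac{u_i\Theta_i}{\sqrt{d_i}},\quad F=\operatorname{diag}(s)\Pi,\quad \mathcal M=FBF'.$$

Fix a constant $L$.

**Assumption 1** (Network regularity). *Each group has at least $N/(LK)$ pure nodes. The eigenvalues of $B$ and the numbers $d_i/d$, $Ns_i^2/K$, $\kappa_{ij}$, $\phi$ and $\sigma^2$ lie in $[1/L,L]$.*

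Apart from the upper bounds on $\phi$ and $\sigma^2$, this follows from Definition 1 and Assumptions 1, 2, 4 and 5 of Wang & Xu. In particular, their leading eigenvector has entries $s_i\pi_ib_1\asymp N^{-1/2}$ with $b_{1k}\asymp K^{-1/2}$, which gives the condition on $s_i$.

**Assumption 2** (Concentration and memory). *Given $W$, the process $(Y_t)_{t\in\mathbb Z}$ is centered, stationary and Gaussian with variance $\Sigma$. Its autocovariances vanish at lags $|h|\ge\tau$. For every $t\ge N$, the matrix $\widehat\Sigma_t=t^{-1}\sum_{s=1}^tY_sY_s'$ satisfies*

$$\mathbb E\big[\|\Sigma^{-1/2}\widehat\Sigma_t\Sigma^{-1/2}-I\|^2\mid W\big]\le LN/t.\tag{2}$$

Condition (2) is a mean-square form of the concentration in their Assumption 3, and implies it. As in their model, the autocovariances may depend on $W$. The case $\tau=1$ is i.i.d. sampling, and $\tau=\infty$ leaves memory unrestricted. The minimax risk is

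$$\mathcal R_\tau=\inf_{\widehat\Pi}\sup\,\mathbb E\,\ell(\widehat\Pi,\Pi),\qquad \ell(\widehat\Pi,\Pi)=\min_P\frac1N\|\widehat\Pi P-\Pi\|_F^2.$$

Here $\widehat\Pi$ is a function of $Y_1,\dots,Y_T$, the supremum is over models satisfying both assumptions, and $P$ ranges over permutation matrices.

### 2.2 Algorithm

Let $\mathcal S$ be the compact set of pairs $(F,B)$ with the following properties, for a large constant $L'=L'(L)$:

- $B$ is symmetric, with unit diagonal and eigenvalues in $[1/L',L']$.
- $F\ge0$ has row sums in $[1/L',L']\sqrt{K/N}$ and column sums at most $L'\sqrt{N/K}$.
- For each $k$, at least $N/(L'K)$ rows of $F$ are supported on column $k$ alone.

**Algorithm 1.** Compute $\widehat M$ by Step 1a or Step 1b, and then apply Step 2.

*Step 1a (inversion).* Set $\widehat M=-\operatorname{offdiag}(\widehat\Sigma_T^{-1})$, or zero if $\widehat\Sigma_T$ is singular.

*Step 1b (block minimum).* Let $k_0=\lceil C_1\log N\rceil$ for a large constant $C_1$. Take $k_0$ time blocks of length $t=\lfloor T/(2k_0)\rfloor$, separated by gaps of length $t$, with sample covariances $\widehat\Sigma^{(k)}$. Set $\widetilde M_{ii}=0$ and

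$$\widetilde M_{ij}=\Big(\min_k\widehat\Sigma^{(k)}_{ij}-C_1d^{-2}\log N\Big)_+.$$

Let $\widehat M$ be the best rank-$K$ approximation of $\widetilde M$.

*Step 2.* Minimize $\|\widehat M-FBF'\|$ over $\mathcal S$. Normalize the rows of the minimizing $F$ to sum to one, and output the result.

The minimum over blocks adapts to the unknown noise level of each entry. This matters because the entrywise variances can differ by a factor of order $\tau$.

### 2.3 Theory

"With high probability" means with probability $1-O(N^{-2})$.

#### 2.3.1 Network signal and stability

**Lemma 1.** *Under Assumption 1 and $\log^2N\le d\le N/K$, the column sums of $F$ are at most $C\sqrt{N/K}$. With high probability, $\max_i|(W\mathbf 1)_i-d_i|\le C\sqrt{d\log N}$ and $\|M-\mathcal M\|\le C/\sqrt d$.*

**Lemma 2.** *Suppose $(F,B),(\widetilde F,\widetilde B)\in\mathcal S$ and $\|FBF'-\widetilde F\widetilde B\widetilde F'\|\le\delta$. Then the row normalizations of $F$ and $\widetilde F$ satisfy $\ell(\widetilde\Pi,\Pi)\le C\delta^2$.*

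The constants in both lemmas are independent of $K$.

#### 2.3.2 Spectral masking

We assign each coordinate to one of $J$ frequency bands and carry selected parts of its covariances in that band alone. Extra variance in the same band then masks them.

Let $m\le3N$ and $1\le J\le N/\log N$. A *design* consists of a matrix $G\in\mathbb R^{N\times m}$ with $\|G\|\le1$, a partition $I_1,\dots,I_J$ of $\{1,\dots,m\}$, and numbers $q_{bj}\ge0$ such that

$$\sum_bq_{bj}\le1,\qquad |I_b|+\sum_jq_{bj}\le CN/J.\tag{3}$$

Let $P_b$ be the coordinate projection on $I_b$. Consider $X\in\mathbb R^{m\times m}$ with $X_{ij}=0$ whenever $i\in I_b$ and $q_{bj}=0$, and define

$$X^{(b)}=P_bX\operatorname{diag}(q_b)^{-1/2},\quad D_b=\tfrac18\{P_b+\operatorname{diag}(q_b)\},\quad A_b=D_b^{-1/2}(P_bX+X'P_b)D_b^{-1/2}.$$

Call $(S,X)$ *admissible* if $I/2\preceq S\preceq2I$ and $\max_b\|X^{(b)}\|\le1/200$.

**Lemma 3** (Masking). *Fix a design. Each admissible pair determines a centered stationary Gaussian process with variance $\Sigma=S+G(X+X')G'$ and the following properties.*

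1. *Its autocovariances vanish from lag $2J-1$ on, and (2) holds with $L$ depending only on the constant in (3).*
2. *In law, $(Y_1,\dots,Y_T)$ is a function, determined by the design, of independent centered Gaussian vectors. Of these, $T$ have covariance $S-G\sum_bD_bG'$. The others have covariances $I+r_{bk}A_b$, for fixed numbers $r_{bk}\in[0,3]$ with $\sum_kr_{bk}^2\le6(1+T/J)$.*
3. *The sample laws for two admissible pairs satisfy*
$$\mathrm{KL}\le CT\|S-\widetilde S\|_F^2+C(1+T/J)\sum_b\|X^{(b)}-\widetilde X^{(b)}\|_F^2.$$

We apply the construction to the following family. Let $K\ge2$, $\log^2N\le d\le N/(4K)$, $0<\epsilon\le1/20$ and $n_0=\lfloor N/(3K)\rfloor$. For each $k$ modulo $K$, take $n_0$ pure nodes of group $k$ and $n_0$ *pairs of type $k$*. A node in such a pair has

$$\pi_i'=\tfrac12(e_k+e_{k+1})+\epsilon\omega_i(e_k-e_{k+1}),$$

where the signs $\omega_i=\pm1$ are opposite within each pair. The remaining nodes have uniform memberships. Put $\omega_i=0$ for unpaired nodes, and call two sign vectors *adjacent* if they differ in one pair. For a small constant $a>0$, set

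$$B=\Big(1-\frac1K\Big)I+\frac{\mathbf 1\mathbf 1'}K,\quad \Theta_i^2=\vartheta:=\frac{2dK}{(2-1/K)N},\quad u_i^2=\frac12,\quad \kappa_{ij}=2,\quad \sigma^2=1+\phi=\frac1{1-a}.$$

Then link weights are uniform on $[0,1]$, $d_i\in[d-1,d]$, and $\Sigma=(I-aM)^{-1}$.

**Lemma 4.** *This family satisfies Assumption 1, and Assumptions 1, 2, 4 and 5 of Wang & Xu, with constants depending only on $a$. For each $\omega$, choose dynamics satisfying Assumption 2, possibly using auxiliary random variables generated jointly with $W$. If the laws of the panel at adjacent sign vectors are within $1/2$ in total variation, then $\mathcal R_\tau\ge c\epsilon^2$.*

#### 2.3.3 Panel length and minimax rate

**Theorem 1** (Memory and panel length). *Fix $K\ge2$ and $L\ge L_0(K)$. Let $\log^4N\le d\le\sqrt N$ and $\tau\ge1$. With constants depending only on $K$ and $L$:*

*(a) Algorithm 1 with Step 1b has risk at most*
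$$C\Big\{\frac1d+\frac{d(d+\tau)\log^5N}{T}\Big\}.$$

*(b) If $T\le c_0\min\{N,\ d(d+\tau),\ d^3/\log N\}$, then $\mathcal R_\tau\ge c$.*

**Theorem 2** (Minimax rate). *Fix $L\ge L_0$. Let $K\ge2$ and $\log^2N\le d\le N/(4K)$. With constants depending only on $L$, for all $T$ and $\tau$,*

$$c\Big[\frac1d+\min\Big\{1,\frac\tau T,\frac N{T\log N}\Big\}\Big]\le\mathcal R_\tau\le C\Big(\frac1d+\frac NT\Big).$$

*The upper bound is attained by Algorithm 1 with Step 1a. If $\tau\ge N$ and $T\ge N\log^6N$, then $\mathcal R_\tau\asymp1/d+N/T$.*

Combining Theorem 1 with the upper bound in Theorem 2 gives the main conclusion.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $d\ge N^{1/3}$ or $\tau\le d^2$. Let*
$$T^*=\min\{N,\ d(d+\tau)\}.$$
*Then $\mathcal R_\tau\to0$ if $T/(T^*\log^5N)\to\infty$, whereas $\mathcal R_\tau\ge c$ if $T\le cT^*/\log N$.*

### 2.4 Discussion of the rate and scope

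For $N^{1/3}\le d\le N^{1/2}$, Corollary 1 gives three regimes.

| Memory | Panel length needed, up to logarithms |
|---|---|
| $\tau\le d$ | $d^2$, as under independence |
| $d\le\tau\le N/d$ | $\tau d$ |
| $\tau\ge N/d$ | $N$, as for the unregularized estimator |

The usual effective sample size $T/\tau$ is therefore too pessimistic. Roughly, an entry of the sample covariance is unusually noisy only if the two series have spectral peaks at common frequencies. Condition (2) prevents most series from sharing a peak. In a random network, a node can then share peaks with all of its $d$ neighbors only by dividing its variance among them. The average noise variance on links is thus inflated by about $1+\tau/d$.

Memory also matters when $T\gg N$. Take fixed $K$, $d=N^{1/4}$ and $T=N^{9/8}$. The minimax risk is of order $N^{-1/4}$ for $\tau\le\sqrt N$, but of order $N^{-1/8}$ for $\tau=N=o(T)$. In particular, no i.i.d. example can prove the lower bound in Theorem 2.

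The bounds are worst-case over dynamics that may depend on the network. The estimators use $K$ and $L$, and Step 1b uses $d$. Step 2 needs no assumption on vertex search, but we do not claim that it is computationally efficient.

## 3 Conclusion

Concentration of the sample covariance at the i.i.d. rate does not make a panel as informative as an independent one. In the range of Corollary 1, a polynomial saving over $T\asymp N$ is available exactly when $d(d+\tau)$ is polynomially smaller than $N$.

One range remains open. For $d<N^{1/3}$ and $\tau>d^2$, our results place the critical length between $\max\{d^3,\min(\tau,N)\}$ and $\min\{N,\tau d\}$, up to logarithms. These bounds can differ by a factor of $d$.

## Appendix A. Proofs

Besides the Bernstein, Davis–Kahan, Pinsker and Assouad inequalities, we use four standard facts.

**(F1)** Let $Z$ be a symmetric $N\times N$ matrix with independent centered entries bounded by one and row variance sums at most $v$. Then $\mathbb P(\|Z\|>C\sqrt v+x)\le Ne^{-x^2/C}$ (Bandeira & van Handel 2016).

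**(F2)** Let $Z\in\mathbb R^{p\times n}$ have independent centered Gaussian entries. Suppose their variances are at most $v_*$, with row sums at most $v_R$ and column sums at most $v_C$. Then (Cai et al. 2022, Theorem 2.1)
$$\mathbb E\|ZZ'-\mathbb EZZ'\|\le C\{\sqrt{v_Rv_C}+v_C+\sqrt{v_Rv_*\log p}+v_*\log p\}.$$

**(F3)** A polynomial $\xi$ of degree at most two in Gaussian variables, with values in a normed space, satisfies $\|\xi\|_{L^p}\le Cp\|\xi\|_{L^1}$ (Ledoux & Talagrand 1991, §3.2). If $\xi$ is real and centered, it follows that $\mathbb P(\xi\le0)\ge c$ and $\mathbb P(|\xi|>C\|\xi\|_{L^2}\log N)\le N^{-5}$.

**(F4)** If $S,\widetilde S$ have eigenvalues in $[c,C]$, then $\mathrm{KL}(\mathcal N(0,S),\mathcal N(0,\widetilde S))\le C\|S-\widetilde S\|_F^2$. Let $\mathcal L_A$ be the likelihood ratio of $\mathcal N(0,I+A)$ to $\mathcal N(0,I)$. For symmetric $A,\widetilde A$ of norm at most $1/2$, Gaussian integration gives
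$$\mathbb E_{\mathcal N(0,I)}\mathcal L_A\mathcal L_{\widetilde A}=\det(I-A\widetilde A)^{-1/2}\le\exp\{\tfrac12\operatorname{tr}(A\widetilde A)+C\|A\widetilde A\|_F^2\}.$$

### Proof of Lemma 1

For a pure node $i$ of group $k$, we have $s_i\sum_jF_{jk}\le\sum_j\mathcal M_{ij}\le s_i^2+L$. This bounds the column sums. Together with the row sums, it gives $\|F\|\le C$. The degree bound is Bernstein's inequality.

Let $Z=D_W^{-1/2}\operatorname{diag}(d_i)^{1/2}$. By (F1) and $\Omega_{ii}\le C$, we have $\|M-Z\mathcal MZ\|\le C/\sqrt d$. It remains to bound $\|(Z-I)F\|$. Put $\zeta_i=\{(W\mathbf 1)_i-d_i\}/\sqrt d$. Since $(\pi_iy)^2\le\sum_k\pi_{ik}y_k^2$,

$$\|(Z-I)F\|^2\le\frac Cd\max_k\sum_is_i^2\pi_{ik}\zeta_i^2.$$

The weights $s_i^2\pi_{ik}$ are at most $L/d$ and sum to at most $C$. Split $\zeta_i$ into its sums over $j>i$ and $j<i$. Each part is independent across $i$. By Bernstein's inequality, each is uniformly sub-Gaussian after truncation at $\sqrt d$, and the truncation is inactive with high probability. Hence each truncated weighted sum of squares $V$ satisfies $\mathbb Ee^{cdV}\le e^{Cd}$. Markov's inequality and a union bound over $k$ finish the proof. ∎

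### Proof of Lemma 2

The loss is at most two, so assume that $\delta$ is small. All $O(\delta)$ terms are in operator norm.

Choose $n=\lceil N/(L'K)\rceil$ pure rows of $F$ in each group. Let $V\in\mathbb R^{K\times N}$ have $V_{ki}=1/(nF_{ik})$ on the chosen rows of group $k$, and zeros elsewhere. Then $VF=I$ and $\|V\|\le C$. Define $\widetilde V$ likewise. The matrices $Q=V\widetilde F$ and $\widetilde Q=\widetilde VF$ are nonnegative, with row and column sums at most $C$.

Multiplying the hypothesis by $\widetilde V'\widetilde B^{-1}$ gives $\widetilde F=FZ+O(\delta)$ for some $Z$. Multiplying this by $V$ gives $Z=Q+O(\delta)$. By symmetry,

$$\widetilde F=FQ+O(\delta),\qquad F=\widetilde F\widetilde Q+O(\delta),\qquad Q\widetilde Q=I+O(\delta).$$

Since $xy\le\min(x,y)(x+y)$ and $(Q\widetilde Q)_{kk}\ge1/2$, each $k$ has an index $l(k)$ with $Q_{k,l(k)},\widetilde Q_{l(k),k}\ge c$. The map $l$ is injective, because otherwise an off-diagonal entry of $Q\widetilde Q$ would be at least $c^2$. Relabel so that $l(k)=k$. Then

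$$0\le c\operatorname{offdiag}(Q)\le\operatorname{offdiag}(Q\widetilde Q).$$

The operator norm is monotone on nonnegative matrices, so $\operatorname{offdiag}(Q)=O(\delta)$. Multiplying the hypothesis by $V$ and $V'$ gives $B=Q\widetilde BQ'+O(\delta)$. Its diagonal gives $Q_{kk}=1+O(\delta)$. Therefore $\|\widetilde F-F\|\le C\delta$.

With $s=F\mathbf 1$ and $\widetilde s=\widetilde F\mathbf 1$, it follows that $\|\widetilde F-F\|_F^2+\|\widetilde s-s\|^2\le CK\delta^2$. The claim follows from $s_i^2\ge cK/N$ and the identity $s_i(\widetilde\pi_i-\pi_i)=\widetilde F_{i\cdot}-F_{i\cdot}-(\widetilde s_i-s_i)\widetilde\pi_i$. ∎

### Proof of Lemma 3

*Construction.* Let $\Phi_J(\lambda)=J^{-1}|\sum_{h=1}^Je^{\mathrm ih\lambda}|^2$ be the Fejér kernel, and put

$$g_b(\lambda)=\tfrac12\{\Phi_J(\lambda-2\pi b/J)+\Phi_J(\lambda+2\pi b/J)\},\qquad r_b=g_b\Big/\!\int g_b^2.$$

These are even trigonometric polynomials of degree less than $J$. We have $0\le g_b\le J$, $\int g_b=1$, $\sum_bg_b=J$ and $\int g_b^2\ge\frac12\int\Phi_J^2\ge J/3$. Thus $r_b\le3$, $\int g_br_b=1$ and $\int r_b^2\le3/J$.

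The linear map $X^{(b)}\mapsto A_b$ increases operator and Frobenius norms by a factor of at most 16. Hence $\|r_bA_b\|\le1/4$. Also $\sum_bD_b\preceq I/4$, so $S_0=S-G\sum_bD_bG'\succeq I/4$.

Take independent centered stationary Gaussian processes: $Z^0$ standard white noise, and $Z^b$ with spectral density $g_b(I+r_bA_b)$. Set

$$Y_t=S_0^{1/2}Z_t^0+G\sum_bD_b^{1/2}Z_t^b.$$

This process has variance $\Sigma\succeq I/4$. Its spectral density has degree at most $2J-2$, which gives the memory claim.

*Parts 2 and 3.* We use circulant embedding. Let $f$ be an even, real symmetric spectral density of degree at most $2J-2$. For $n>2J$, put $\lambda_k=2\pi k/n$, take independent $\xi_k\sim\mathcal N(0,f(\lambda_k))$, and define

$$\check Z_t=n^{-1/2}\sum_{k=1}^n(\cos\lambda_kt+\sin\lambda_kt)\xi_k.\tag{4}$$

The autocovariance of $\check Z$ is the $n$-periodization of that of $f$. So any $n-2J$ consecutive terms have the law of the process with density $f$. The transform is orthogonal, so $\sum_{t=1}^n\check Z_t\check Z_t'=\sum_k\xi_k\xi_k'$.

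Apply (4) to each $Z^b$ with $n=T+2J$, and put $r_{bk}=r_b(\lambda_k)$. Then $\sum_kr_{bk}^2=n\int r_b^2\le3n/J$, which proves part 2. Part 3 follows from (F4) and data processing.

*Concentration.* The process $Y$ is the image, under a matrix of bounded norm, of the stacked process $(Z^0,\sum_bD_b^{1/2}Z^b)$. Its spectral density is dominated in the semidefinite order by the diagonal density $\bar f=\operatorname{diag}(I,2\sum_bg_bD_b)$. Add an independent Gaussian process to make the density equal to $\bar f$. By conditional Jensen's inequality, this can only increase the mean-square norm of the centered sample covariance.

The entries of $\bar f$ are at most $J$ and have integrals at most one. By (3), $\operatorname{tr}\bar f\le CN$ at every frequency. Apply (4), (F2) and (F3) with $v_R=n$, $v_C=CN$ and $v_*=J\le N/\log N$. The centered sum of outer products over a full cycle has $L^2$ norm at most $C(\sqrt{Nn}+N)$.

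For $t\ge N$, take $n=t+2J$. The $2J$ extra terms have the law of $2J$ consecutive terms of a cycle of length $4J$. Their sum is dominated by the sum over that cycle, so it has $L^2$ norm $O(N)$. The centered sum over $t$ terms therefore has $L^2$ norm $O(\sqrt{Nt})$, which proves (2). ∎

### Proof of Lemma 4

Assumption 1 is immediate. The matrix $F'F$ is nonnegative, symmetric and circulant. Its eigenvalues $\gamma_r$ lie in $[c,C]$, and the largest, $\gamma_0$, belongs to the constant vector. The real Fourier vectors $\varphi_r$ diagonalize both $F'F$ and $B$.

Hence $\mathcal M$ has eigenvectors $F\varphi_r/\sqrt{\gamma_r}$ and leading eigengap at least $\gamma_0$. Their entries are $O(N^{-1/2})$, and those of the leading one have exactly that order. The transposed augmented vertex matrix has columns $\sqrt{K\gamma_0/\gamma_r}\,\varphi_r$, so its singular values have order $\sqrt K$. Since $\Omega$ is positive, this verifies the listed assumptions of Wang & Xu.

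The auxiliary variables can be written as functions of $W$ and an independent seed. Each value of the seed gives a model in the class. Thus $\mathcal R_\tau$ is at least the minimax risk over the mixed laws.

It remains to remove the permutation from the loss. Let $P^*$ attain $\ell(\widehat\Pi,\Pi)$, and let $\widehat P$ give the best fit on the pure rows, which are known. The triangle inequality on those rows gives $\sqrt{n_0}\|\widehat P-P^*\|_F\le2\|\widehat\Pi P^*-\Pi\|_F$. Since $\|\Pi\|^2\le N/K\le6n_0$,

$$\|\widehat\Pi\widehat P-\Pi\|_F\le6\|\widehat\Pi P^*-\Pi\|_F.$$

Apply Assouad's lemma to the estimator $\widehat\Pi\widehat P$ and the $Kn_0\ge N/6$ pairs. ∎

### Proof of Theorem 1(a)

Put $\delta^2=1/d+d(d+\tau)\log^5N/T$. We may assume that $\delta$ is small. Then $t\ge\tau$, so the blocks are independent given $W$.

*Step 1: the network.* The following statements hold with high probability. Since $\Omega_{ij}\le Cd/N$ and $d^2\le N$, Bernstein's inequality gives $(W^2)_{ij}\le C\log N$ for $i\ne j$. With $\theta=d^{-2}\log N$, this gives $M^2\le C(I/d+\theta\mathbf 1\mathbf 1')$.

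The matrix $D_W^{-1/2}MD_W^{1/2}$ is stochastic. So all powers $M^r$, $r\ge1$, have row sums at most $C$ and entries at most $C/d$. It follows that $M^r\le C\theta\mathbf 1\mathbf 1'$ for $r\ge3$. With $\gamma=\sigma^2\phi/(1+\phi)^2$, the Neumann series for $\Sigma$ yields

$$0\le\Sigma_{ij}-\gamma M_{ij}\le C_1\theta\qquad(i\ne j).\tag{5}$$

Let $A^*_{ij}=\mathbf 1\{W_{ij}>1/N\}$. For $V\sim\mathrm{Beta}(x\kappa,(1-x)\kappa)$ and $0<s\le1$,

$$\mathbb EV^s=\frac{\Gamma(x\kappa+s)\Gamma(\kappa)}{\Gamma(x\kappa)\Gamma(\kappa+s)}\le\frac{Cx}s.$$

Taking $s=1/\log N$ shows that $\mathbb EA^*_{ij}\le Cd\log N/N$. Hence the row sums of $A^*$ are at most $Cd\log N$. Bernstein's inequality and a union bound give, simultaneously for all node sets $U,V$,

$$\mathbf 1_U'A^*\mathbf 1_V\le C\log N\,\{d|U||V|/N+|U|+|V|\}.$$

Integrating over level sets, we obtain for all $x,y\in[0,C\tau]^N$

$$x'A^*y\le C\log N\,\{d|x|_1|y|_1/N+\tau(|x|_1+|y|_1)\}.\tag{6}$$

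*Step 2: noise on the links.* Condition on $W$, and let $f$ be the spectral density of $Y$. Then $0\le f_{ii}\le C\tau$ and $\int\operatorname{tr}f\le CN$. By the Gaussian fourth-moment formula, for every $n$,

$$n\operatorname{Var}\{(\widehat\Sigma_n)_{ij}\}=\iint\Phi_n(\lambda+\mu)\{f_{ii}(\lambda)f_{jj}(\mu)+f_{ij}(\lambda)f_{ji}(\mu)\}.$$

Sum over $i,j$ and let $n\to\infty$. By (2), the left side is at most $CN^2$. Since $\operatorname{tr}\{f(\lambda)f(-\lambda)\}\ge0$, we get $\int(\operatorname{tr}f)^2\le CN^2$.

Because $|f_{ij}|^2\le f_{ii}f_{jj}$, the variance of $\widehat\Sigma_{ij}^{(k)}$ is at most

$$v_{ij}=\frac2t\iint\Phi_t(\lambda+\mu)f_{ii}(\lambda)f_{jj}(\mu).$$

Apply (6) under the integral, and then the Cauchy–Schwarz inequality. This gives

$$\sum_{ij}A^*_{ij}v_{ij}\le CN(d+\tau)\log^2N/T.\tag{7}$$

*Step 3: the estimator.* By (F3) and independence of the blocks, with high probability all $i,j$ satisfy

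$$\Sigma_{ij}-C\sqrt{v_{ij}}\log N\le\min_k\widehat\Sigma^{(k)}_{ij}\le\Sigma_{ij}.$$

By (5), the matrix $\Xi=\gamma M-\widetilde M$ then satisfies

$$0\le\Xi_{ij}\le\min\{\gamma M_{ij},\ C\theta+C\sqrt{v_{ij}}\log N\}.$$

Let $\xi_i$ be its row sums. Entries with $A^*_{ij}=0$ contribute at most $C/d$ to $\xi_i$. The Cauchy–Schwarz inequality and (7) give

$$\frac1N\sum_i\xi_i^2\le\frac{C\log^4N}{d^2}+\frac{Cd\log^3N}N\sum_{ij}A^*_{ij}v_{ij}\le C\delta^2.\tag{8}$$

At most $CN\delta$ rows have $\xi_i>\sqrt\delta$. If $P$ projects on these rows, Lemma 1 gives $\|PM\|\le C\sqrt\delta$. Thus $\|\Xi\|\le\sqrt\delta+2\gamma\|PM\|\le C\sqrt\delta$.

The orthonormal basis $\mathcal X=F(F'F)^{-1/2}$ has entries $O(N^{-1/2})$, so (8) gives $\|\Xi\mathcal X\|\le C\delta$. Hence $E=\widetilde M-\gamma\mathcal M$ satisfies $\|E\|\le C\sqrt\delta$ and $\|E\mathcal X\|\le C\delta$.

The nonzero eigenvalues of $\gamma\mathcal M$ are at least $c$. Let $\widehat{\mathcal P}$ project on the top $K$ eigenvectors of $\widetilde M$. The residual form of the Davis–Kahan theorem gives $\|\widehat{\mathcal P}-\mathcal X\mathcal X'\|\le C\delta$. Therefore

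$$\|\widehat M-\gamma\mathcal M\|=\|\widetilde M(\widehat{\mathcal P}-\mathcal X\mathcal X')+E\mathcal X\mathcal X'\|\le C\delta.$$

Since $(\sqrt\gamma F,B)\in\mathcal S$, Lemma 2 bounds the loss by $C\delta^2$. The exceptional events add $O(N^{-2})$ to the risk. ∎

### Proof of Theorem 1(b)

Use the family of Lemma 4 with $\epsilon=1/20$. More data can only reduce the risk, so let $T$ be the integer part of the stated bound. Put

$$J=\lceil\tfrac12\min\{\tau,d^2,N/d\}\rceil,\qquad \rho=\min\{1,4\vartheta N/J\}.$$

Then $2J-1\le\tau$, $J\le T$, $\rho\ge1/d$, $\rho J\le Cd$, and

$$\frac TN+\frac{T\rho}{d^2}+\frac{T\log N}{d^3}\le Cc_0.\tag{9}$$

We show that changing one sign $\omega_i$ changes the law of the panel by at most $1/4$ in total variation. Two such changes flip a pair. The intermediate configuration still satisfies Assumption 1 and has expected degrees $d+O(1)$, so the argument covers it too.

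*Step 1: the dynamics.* Take $m=N$, $G=I$, and any fixed partition with $|I_b|\le2N/J$. The *cell* $(b,j)$ is the set of node pairs $\{l,j\}$ with $l\in I_b$ and $l<j$. The cells partition the node pairs. If $\rho<1$, a cell contains a link with probability at most $\rho/2$.

Declare every cell containing a link *active*. Activate each other cell independently, with the probability that makes its overall activation probability equal to $\rho$. Set

$$q_{bj}=\mathbf 1\{(b,j)\text{ is active}\}/(2\rho J).$$

By Bernstein's inequality and Lemma 1, the following event $\mathcal E$ has high probability:

- Condition (3) holds, and $\|M-\mathcal M\|\le C/\sqrt d$.
- Each node has at most $Cd$ links, and two nodes have at most $C\log N$ common neighbors.
- For all $j$, $\sum_kW_{jk}=d+O(\sqrt{d\log N})$ and $\sum_kW_{jk}^2=2d/3+O(\sqrt{d\log N})$.

On $\mathcal E$, let $X$ be the upper triangle of $aM$, and let $S=\Sigma-aM=I+\sum_{r\ge2}a^rM^r$. Since $\mathcal M_{jk}\le C/N$,

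$$\|X^{(b)}\|\le a\sqrt{2\rho J}\,\|P_bM\|\le Ca\sqrt{\rho J}\,(d^{-1/2}+J^{-1/2})\le Ca.$$

So $(S,X)$ is admissible for small $a$. Use the process of Lemma 3 on $\mathcal E$, and i.i.d. sampling off $\mathcal E$. Assumption 2 holds in both cases.

*Step 2: conditioning.* Let $\mathcal F$ record the active cells and all weighted links not touching $i$. Let $\chi_j$ indicate a link between $i$ and $j$. Put $p_j=\vartheta/\rho$ if the cell of $\{i,j\}$ is active, and $p_j=0$ otherwise. We claim that the law of $\mathcal F$ does not depend on $\omega_i$, and that

$$\mathbb E[e^{h'\chi}\mid\mathcal F]\le e^{8p'h}\qquad\text{for all }h\in[0,1]^N.\tag{10}$$

Both claims are immediate if $\rho=1$. Otherwise, fix a cell, and let $\mathcal A$ be the event that it contains a link not touching $i$. On $\mathcal A$ the cell is active, and

$$\mathbb P(\text{active},\mathcal A^c)=\rho-\mathbb P(\mathcal A)\ge\rho/2.$$

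This probability does not involve $\omega_i$, which proves the first claim.

Given $\mathcal F$, the cells are independent. In an active cell, each nonempty pattern of links at $i$ has at most $2/\rho$ times its unconditional probability. That cell therefore contributes to (10) a factor of at most

$$1+\frac2\rho\Big\{\prod_j(1+2\vartheta h_j)-1\Big\}\le1+\frac{8\vartheta}\rho\sum_jh_j,$$

where $j$ runs over the at most $1/(2\vartheta)$ pairs $\{i,j\}$ in the cell. This proves (10). Also $p\in[0,1]^N$, and $|p|_1\le Cd$ with high probability by Bernstein's inequality.

From now on, fix a value of $\mathcal F$ with $|p|_1\le Cd$ and $\mathbb P(\mathcal E\mid\mathcal F)\ge1-1/N$. Such values have probability $1-o(1)$.

*Step 3: expansion.* Work on $\mathcal E$. Let $M_0$ be the normalized adjacency matrix after deleting the links of $i$; it is determined by $\mathcal F$. With $x=Me_i$, write

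$$\Delta=M-M_0=e_ix'+xe_i'+\Delta_2.$$

The term $\Delta_2$ comes from the changed degrees, and $|\Delta_{2,jk}|\le CW_{jk}(\chi_j+\chi_k)/d^2$. Hence

$$0\le x\le C\chi/d,\quad \|\Delta\|_F\le Cd^{-1/2},\quad \|\Delta_2\|_F\le C/d,\quad |\Delta|_1+|\Delta_2|_1\le C.$$

Both $M$ and $M_0$ are within $C/\sqrt d$ of $\mathcal M$. So, for $\bar M\in\{M,M_0\}$ and any matrix or vector $Z$,

$$\|\bar MZ\|_F\le Cd^{-1/2}\|Z\|_F+CN^{-1/2}|Z|_1,\qquad |\bar MZ|_1\le C|Z|_1.\tag{11}$$

The same holds for right multiplication. Call a matrix *negligible* if its squared Frobenius norm is $O(d^{-3}\log N+N^{-1})$.

For $r\ge3$, each term of $M^r-M_0^r=\sum_{l=0}^{r-1}M^l\Delta M_0^{r-1-l}$ has at least two factors besides $\Delta$. Apply (11) twice and use $\|\bar M\|\le1$ for the other factors. This shows that $\sum_{r\ge3}a^r(M^r-M_0^r)$ is negligible.

In $M^2-M_0^2=M\Delta+\Delta M_0$, the terms containing $\Delta_2$ are negligible as well. Since $Mx=M_0x+\|x\|^2e_i+\Delta_2x$, what remains is $R(x)+\|x\|^2e_ie_i'$, where

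$$R(x)=xx'+M_0xe_i'+e_ix'M_0.$$

Moreover, $\|x\|^2=2/(3d)+O(d^{-3/2}\sqrt{\log N})$, and $\|R(x)\|_F\le C/d$ by (11). Thus $S$ differs by a negligible matrix from

$$\widetilde S=S_*+a^2R(x),\qquad S_*=I+\sum_{r\ge2}a^rM_0^r+\frac{2a^2}{3d}e_ie_i'.$$

Let $\widetilde X$ be the upper triangle of $a(M_0+e_ix'+xe_i')$. Since $0\le\widetilde X\le2X$, the pair $(\widetilde S,\widetilde X)$ is admissible for small $a$. By Lemma 3(3) and (9), replacing $(S,X)$ by this pair has Kullback–Leibler cost at most

$$CT(d^{-3}\log N+N^{-1})+C(T/J)\,\rho J\,\|\Delta_2\|_F^2\le Cc_0.\tag{12}$$

*Step 4: second moment.* Consider the Gaussian vectors of Lemma 3(2) for $(\widetilde S,\widetilde X)$. Write $A_b=A_b^0+e_iv_b'+v_be_i'$, where $A_b^0$ comes from $M_0$. The vectors $v_b$ have disjoint supports, and $0\le v_b\le Ca\sqrt{\rho J}\,x$. In particular, $\|v_b\|\le Ca$ and $(v_b)_i=0$.

The matrices $S_*-\sum_bD_b-I/8$ and $I/2+r_{bk}A_b^0$ are positive semidefinite and determined by $\mathcal F$. So the sample is obtained, by adding noise of known law, from independent vectors with covariances

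$$I/8+a^2R(x)\quad(T\text{ copies}),\qquad I/2+r_{bk}(e_iv_b'+v_be_i').$$

Let $\mathcal L_x$ be their joint likelihood ratio relative to $x=0$. Let $\widetilde x,\widetilde v_b,\widetilde\chi$ refer to an independent copy given $\mathcal F$, also in $\mathcal E$.

By the determinant formula in (F4), vector $(b,k)$ contributes the factor $(1-4r_{bk}^2v_b'\widetilde v_b)^{-1}$ to $\mathbb E_0\mathcal L_x\mathcal L_{\widetilde x}$. The product of these factors is at most $\exp(CT\rho\,x'\widetilde x)$.

For the other $T$ vectors, use the inequality in (F4) and

$$\operatorname{tr}\{R(x)R(\widetilde x)\}=(x'\widetilde x)^2+2x'M_0^2\widetilde x.$$

Since $0\le x'\widetilde x\le C/d\le C\rho$, we obtain

$$\mathbb E_0\mathcal L_x\mathcal L_{\widetilde x}\le\exp(\chi'\mathcal K\widetilde\chi+CT/d^4),\qquad \mathcal K=CTd^{-2}(\rho I+M_0^2).$$

The diagonal entries of $M_0^2$ are at most $C/d$, and its other entries are at most $Cd^{-2}\log N$. So (9) gives $\|\mathcal Ky\|_\infty\le Cc_0\le1/8$ whenever $y\in[0,1]^N$ and $|y|_1\le Cd$. This covers $y=p$, and $y=\chi$ on $\mathcal E$. Applying (10) first to $\widetilde\chi$ and then to $\chi$ gives

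$$\mathbb E[\mathbf 1_{\mathcal E}\,e^{\chi'\mathcal K\widetilde\chi}\mid\mathcal F]\le e^{64p'\mathcal Kp}.$$

Finally, $\|p\|^2\le(\vartheta/\rho)|p|_1\le Cd^2/(N\rho)$. By (11) and $\rho\ge1/d$,

$$p'\mathcal Kp\le\frac{CT}{d^2}\Big(\rho\|p\|^2+\frac{\|p\|^2}d+\frac{d^2}N\Big)\le\frac{CT}N.$$

Thus the mixture over $x$, given $\mathcal F$ and $\mathcal E$, has $\chi^2$ divergence at most $Cc_0+o(1)$ from the reference law. Together with (12), this shows that the conditional law of the panel is within $C\sqrt{c_0}+o(1)$, in total variation, of a law determined by $\mathcal F$ alone. This holds for both values of $\omega_i$, and $\mathcal F$ has the same law under both. Taking $c_0$ small and applying Lemma 4 completes the proof. ∎

### Proof of Theorem 2

*Upper bound.* We may assume $T\ge N$. Let $E=\Sigma^{-1/2}\widehat\Sigma_T\Sigma^{-1/2}-I$. If $\|E\|\le1/2$, then $\|\widehat\Sigma_T^{-1}-\Sigma^{-1}\|\le2\|\Sigma^{-1}\|\|E\|$. On the event of Lemma 1, this gives

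$$\|\widehat M-(\phi/\sigma^2)\mathcal M\|\le C(d^{-1/2}+\|E\|).$$

Lemma 2 bounds the loss by $C(1/d+\|E\|^2)$. The same bound is trivial if $\|E\|>1/2$. Now take expectations and use (2).

*The term $1/d$.* This is the argument of Jin & Ke (2017) applied to our family. Let $\mathcal N_k$ be the set of pure or paired nodes that load on group $k$ or $k+1$, so $|\mathcal N_k|\le8n_0$. Flipping a pair of type $k$ changes only its link probabilities to $\mathcal N_k$. These have order $\vartheta$, are at most $1/3$, and change by $O(\epsilon\vartheta)$. The laws of $W$ thus have divergence at most $Cn_0\vartheta\epsilon^2\le Cd\epsilon^2$. Use i.i.d. sampling, $\epsilon^2=c/d$ and Lemma 4.

For the remaining bounds we choose other small values of $\epsilon$. We may assume $\epsilon^2\ge1/d$, since otherwise the bound just proved suffices. Then $\epsilon d\ge\log N$, and

$$\eta:=\epsilon^2+\sqrt{\epsilon\log N/d}\le2\epsilon.$$

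*Step 1: coupling the networks.* The link probabilities have the form

$$\bar p_{ij}+\omega_i\alpha_{ij}+\omega_j\alpha_{ji}+\omega_i\omega_j\beta_{ij},\qquad |\alpha_{ij}|\le\epsilon\vartheta,\quad |\beta_{ij}|\le2\epsilon^2\vartheta.$$

The coefficients $\alpha_{ij},\beta_{ij}$ vanish unless $i$ is a paired node of some type $k$ and $j\in\mathcal N_k$. In that case $\bar p_{ij}\ge\vartheta/8$.

Independently for each node pair, draw a uniform weight $w$ and at most one of the following labels.

| Probability | Entries assigned |
|---|---|
| $\bar p_{ij}-\lvert\alpha_{ij}\rvert-\lvert\alpha_{ji}\rvert-\lvert\beta_{ij}\rvert$ | $W_{0,ij}=w$ |
| $2\lvert\alpha_{ij}\rvert$ | $W_{0,ij}=w/2,\ H_{ij}=\operatorname{sign}(\alpha_{ij})w/2$ |
| $2\lvert\alpha_{ji}\rvert$ | $W_{0,ij}=w/2,\ H_{ji}=\operatorname{sign}(\alpha_{ji})w/2$ |
| $2\lvert\beta_{ij}\rvert$ | $W_{0,ij}=w/2,\ H_{2,ij}=\operatorname{sign}(\beta_{ij})w/2$ |

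The matrices $W_0$ and $H_2$ are symmetric, and unassigned entries are zero. With $O_\omega=\operatorname{diag}(\omega)$, the matrix

$$W_\omega=W_0+O_\omega H+H'O_\omega+O_\omega H_2O_\omega$$

has the required law for every $\omega$.

The scalar and matrix Bernstein inequalities give the following with high probability:

- The row sums of $W_0$ lie in $[d/2,2d]$.
- The row and column sums of $|H|$ are at most $C\epsilon d$, and those of $|H_2|$ are at most $C\eta d$.
- $\|H-\mathbb EH\|\le C\eta d$.

Fix such a triple $(W_0,H,H_2)$. Let $\mathcal O$ be the set of $\omega$ with $\|(W_\omega-W_0)\mathbf 1\|_\infty\le C\eta d$. Before conditioning, each coordinate of this vector has mean $O(1)$ and variance $O(\epsilon d)$. So each fixed $\omega$ lies in $\mathcal O$ with high probability. On all exceptional events we use i.i.d. sampling.

*Step 2: expansion.* For a family of matrices $Z=(Z_\omega)_{\omega\in\mathcal O}$, let $[Z]$ be the largest row or column sum of $\max_\omega|Z_\omega|$. This norm is submultiplicative. Let $M_\omega,\Sigma_\omega$ and $M_0,\Sigma_0$ correspond to $W_\omega$ and $W_0$, and put

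$$V_\omega=D_{W_0}^{-1/2}(O_\omega H+H'O_\omega)D_{W_0}^{-1/2},\qquad R_\omega=\Sigma_\omega-\Sigma_0-a\Sigma_0V_\omega\Sigma_0.$$

Step 1 gives $[V]\le C\epsilon$ and $[M-M_0-V]\le C\eta$. For small $a$, the Neumann series gives $[\Sigma],[\Sigma_0]\le C$. Two applications of the resolvent identity then give $[R]\le C\eta$.

For adjacent $\omega,\widetilde\omega\in\mathcal O$, we have $|W_\omega-W_{\widetilde\omega}|_1\le C\epsilon d$. Hence $M$ and $V$ change by at most $C\epsilon$ in $|\cdot|_1$. By the resolvent identity, so do $\Sigma$ and $R$.

*Step 3: masking.* Let $\Gamma=\sqrt d\,\Sigma_0D_{W_0}^{-1/2}$ and $m=3N$. Choose a constant $C_2$ such that

$$G=C_2^{-1}\big[\,I,\ \ \Gamma,\ \ \Gamma(H-\mathbb EH)'/(\eta d)\,\big]$$

has norm at most one. Then $\Sigma_\omega=\Sigma_0+G(X_\omega+X_\omega')G'$, where

$$X_\omega=C_2^2\begin{pmatrix}R_\omega/2&0&0\\0&aO_\omega\mathbb EH/d&a\eta O_\omega\\0&0&0\end{pmatrix}.$$

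Write $X=X_1+X_2$, where $X_2$ contains only the central block. The matrix $E_1=\max_\omega|X_{1,\omega}|/\eta$ has bounded row and column sums.

Let $E_2$ have entry $K/N$ at position $(i,j)$ of the central block when $i$ is a paired node of type $k$ and $j\in\mathcal N_k$, and zeros elsewhere. It also has bounded row and column sums, and $|X_{2,\omega}|\le C\epsilon E_2$.

Choose $c$ so that $Q=c(E_1+E_2)$ has row and column sums at most one. For any partition with $|I_b|\le CN/J$, put $q_{bj}=\sum_{i\in I_b}Q_{ij}$. Then (3) holds, and the design does not depend on $\omega$. Since $|X_\omega|\le C\epsilon Q$, the Cauchy–Schwarz inequality gives

$$\|X_\omega^{(b)}y\|^2\le C\epsilon^2\sum_{i\in I_b}\sum_jQ_{ij}y_j^2/q_{bj}\le C\epsilon^2\|y\|^2.$$

So $(\Sigma_0,X_\omega)$ is admissible for small $\epsilon$, and we use the process of Lemma 3.

Consider adjacent sign vectors in $\mathcal O$. Since $q_{bj}\ge Q_{ij}$ for $i\in I_b$, the contribution of $X_1$ to the sum in Lemma 3(3) is at most

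$$C\eta\,|X_{1,\omega}-X_{1,\widetilde\omega}|_1\le C\eta\epsilon.$$

Suppose that the class of each paired index of the central block contains at least $\nu$ such indices of the same type. A flip changes at most $16n_0$ entries of $X_2$, each by $O(\epsilon K/N)$, and $q_{bj}\ge c\nu K/N$ at these entries. The contribution of $X_2$ is therefore at most $C\epsilon^2/\nu$. Altogether,

$$\mathrm{KL}\le C(1+T/J)(\eta\epsilon+\epsilon^2/\nu).\tag{13}$$

*Step 4: choice of parameters.* Take $J=\lceil\frac12\min\{\tau,N/\log N\}\rceil$. Any balanced partition has $\nu\ge1$. The choice $\epsilon^2=c\min\{1,J/T\}$ makes (13) an arbitrarily small constant. Average over $(W_0,H,H_2)$ and apply Pinsker's inequality and Lemma 4. This proves the general lower bound.

Finally, let $\tau\ge N$ and $T\ge N\log^6N$. Cut the $2n_0\ge\log^2N$ paired central indices of each type into sets of sizes between $2\log N$ and $5\log N$. Put different sets in different classes, and spread the other indices evenly. Then $\nu\ge\log N$.

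Take $\epsilon^2=cN/T$, so that $\epsilon\le\log^{-3}N$. Since $1/d\le\epsilon^2$,

$$\eta/\epsilon\le\epsilon+\sqrt{\epsilon\log N}\le2/\log N.$$

Thus (13) is at most $CT\epsilon^2/N=Cc$. Lemma 4 gives $\mathcal R_\tau\ge cN/T$. ∎
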